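# When Does Log-Barrier Control Allocation Identify Non-Affine Actuators Without Dither?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal allocator confines $m$ redundant inputs to a surface of dimension $n<m$, the number of controlled axes. We ask which actuator models can be identified on that surface when box constraints are enforced by a logarithmic barrier. We assume that the allocation problem is analytic and well posed, and that the linear dependencies among the columns of its effectiveness matrix do not change with the input. Then any open set of commands, however small, reveals every analytic model error whose interacting actuator groups span distinct subspaces of forces and moments. When the estimated model is affine and the cost is separable, this condition is also necessary for revealing all errors with the given groups. For columns in general position it covers all interactions among fewer than $n$ actuators, and we determine the extrapolation constant from the whole surface up to a factor depending only on $n$. Under the same condition, the adaptive allocator of Cherenson and Panagou, applied to their reduced-order model, learns all non-redundant parameters exponentially fast up to the unmodeled disturbance. This requires small initial errors and a feasible reference that keeps exploring an open set of states and commands. Large adaptation gains admit every initial estimate in the parameter set. No dither is injected.

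## I. Introduction

Aircraft and multirotors often have more actuators than controlled axes, and the actuators disturb one another. In the quadplane of Cherenson and Panagou [1], for example, the pusher propeller degrades the rear lift propeller. Their controller estimates such effects while a log-barrier allocator selects the inputs. They make no excitation assumption and claim no parameter convergence. Convergence matters because an allocator with a wrong model can deliver the requested forces exactly and still distribute them inefficiently.

The obstacle is the allocator itself. A fixed pseudoinverse makes the inputs collinear however rich the commands are. The established remedy is to inject a signal into the null space of the effectiveness matrix [2]. Tjønnås and Johansen [3], whose dynamic allocator underlies [1], obtain parameter convergence by assuming persistent excitation. Tohidi et al. [4] avoid that assumption by not identifying the effectiveness. Recently, Ali et al. [5] proved local exponential identification of a linear allocation map, under the hypothesis that the recorded inputs span the input space. Demir et al. [6] identify models with pairwise couplings from maneuvers designed to excite individual and combined surfaces. We know of no result that derives excitation of a non-affine actuator model from the allocation law.

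We show that the barrier in [1], introduced there to enforce input limits, also supplies this excitation. Under the assumptions of Section IV, our contributions are the following. 1) We give a rank test under which the allocator reveals every model error with a prescribed pattern of interactions. The test is exact for affine estimates and separable costs. 2) For columns in general position, we recover any error of interaction order below $n$ from its values on the closure of the set of allocated inputs, with a constant of optimal order in $m$. 3) We prove exponential parameter convergence for the update laws of [1] on the reduced-order model. We also show that, for linear models with quadratic effort, the excitation available away from saturation is quadratic in the barrier weight.

Several ideas have precedents. Durham [7] described the facets of the attainable moment set, on which all but $n-1$ actuators saturate. De Loera et al. [8] related barrier paths to hyperplane arrangements. Linear independence of sigmoidal ridge functions, proved through limits or poles, is classical in neural network identification [9] and is close to our additive case. Our reconstruction formula resembles the Boolean sums of blending interpolation [10].

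## II. Preliminaries

Let $\mathcal U=[-1,1]^m$, with interior $\mathcal U^\circ$. For $S\subset\{1,\dots,m\}$, $u_S$ is a subvector and $G_S$ is a column submatrix. A *pattern* $\mathcal S$ is a nonempty family of index sets that is closed under taking subsets. It defines the class
$$\mathcal F(\mathcal S)=\Big\{f(u)=\sum_{S\in\mathcal S}f_S(u_S):\ f_S\text{ continuous on }[-1,1]^S\Big\}.$$
A function has *order at most $k$* if it belongs to this class for $\mathcal S=\{S:|S|\le k\}$.

Put $D_if=f-f|_{u_i=0}$ and $D_T=\prod_{i\in T}D_i$, with $D_\emptyset f=f$. Call $T$ *leading* for $f$ if it is maximal under inclusion subject to $D_Tf\not\equiv0$. A nonzero $f\in\mathcal F(\mathcal S)$ has a leading set, and:

- **(F1)** Every leading set lies in $\mathcal S$, because $D_Tf_S=0$ unless $T\subset S$.
- **(F2)** If $T$ is leading, then $D_Tf$ depends only on $u_T$, because $D_iD_Tf=0$ for $i\notin T$.
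- **(F3)** If $T$ is the only leading set, then $f$ depends only on $u_T$, because $D_if=0$ for $i\notin T$.

A *covector* of $G\in\mathbb R^{n\times m}$ is a sign vector $s=\operatorname{sgn}(G^\top\nu)$ with $\nu\in\mathbb R^n$. Its zero set is $Z(s)$, and its face is
$$F_s=\{u\in\mathcal U:u_i=s_i\text{ for }i\notin Z(s)\}.$$
When $G$ has rank $n$, the signs of its $n\times n$ minors determine its covectors and the ranks of all $G_S$ [11, Ch. 3]. We say that $G$ is in *general position* if none of these minors vanishes.

We also use the Euler valuation $\chi$, the finitely additive function on polyhedral sets that equals $1$ on every nonempty closed polyhedron [12]. On a relatively open polyhedron $\Omega$ containing no line, it equals $(-1)^{\dim\Omega}$ if $\Omega$ is bounded and $0$ otherwise.

## III. Problem Formulation

Consider
$$\dot x=Ax+B\big(\tau_0(y,u)+\phi(y,u)W+\delta(t)\big),\qquad y=Lx,\quad u\in\mathcal U.\tag{1}$$
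Here $(A,B)$ consists of $n<m$ integrator chains, so $B^\top B=I$. The matrix $L$ has full row rank and selects the states on which the actuation depends, if there are any. The unknown parameter $W$ lies in a compact convex set $\mathcal W\subset\mathbb R^w$, and $\delta$ is measurable with $\|\delta\|\le\delta_{\max}$.

Equation (1) is the reduced-order model of [1], with virtual inputs included in $u$. It also describes a vehicle that is itself overactuated. We do not model a separate fast subsystem, and we use none of the theorems of [1].

Write $\hat\tau=\tau_0+\phi\widehat W$ and $\widetilde W=W-\widehat W$. Given a command $v\in\mathbb R^n$, the allocator solves
$$\min_u\ J:=J_0(y,u)+\beta\sum_{i=1}^m b(u_i)\quad\text{s.t.}\quad\hat\tau(y,u;\widehat W)=v,\tag{2}$$
where $b(a)=-\log(1-a^2)$ and $\beta>0$. The functions $\tau_0,\phi,J_0$ are smooth for $y$ in an open set and $u\in\mathcal U$, and analytic in $u\in\mathcal U^\circ$. The Lagrangian is $\mathcal L=J+\lambda^\top(v-\hat\tau)$. Its gradient in $(u,\lambda)$ is $\ell=(\mathcal L_u,\mathcal L_\lambda)$, and its Hessian is $\mathbb H$.

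The estimator sees the model error $\phi\widetilde W$ only at the inputs selected by (2). Those inputs are computed from the wrong model.

**Problem 1.** Determine the patterns for which no nonzero model error vanishes at all allocated inputs. For these patterns, decide whether adaptation recovers $W$ without a probing signal.

## IV. Method

### 1) Allocation Manifold

Freeze $y$ and $\widehat W$. Put $g=\hat\tau(y,\cdot\,;\widehat W)$ and $\mathcal A=g(\mathcal U^\circ)$, and let $G(u)$ be the Jacobian of $g$.

**Assumption 1.** $G$ has rank $n$, and each $n\times n$ minor of $G$ vanishes either everywhere or nowhere on $\mathcal U$.

**Assumption 2.** For every $v\in\mathcal A$, the equation $\ell=0$ has exactly one solution $(u^*,\lambda^*)$, and $\mathbb H$ is invertible there.

Both assumptions hold when $g$ is affine of rank $n$ and $J_0$ is convex. Proposition 2 verifies them for an open set of non-affine models.

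By Assumption 1, the covectors and column ranks of $G(u)$ do not depend on $u$. The set $\mathcal A$ is open and connected, and $u^*:\mathcal A\to\mathcal U^\circ$ is analytic by the implicit function theorem. Its image is the *allocation manifold*
$$\mathcal M=\{u\in\mathcal U^\circ:\nabla J(u)\in\operatorname{range}G(u)^\top\}.$$

### 2) Separation Test

**Definition 1.** $G$ *separates* $\mathcal S$ if the column spaces $\operatorname{span}G_S$, $S\in\mathcal S$, are pairwise distinct.

Since patterns are closed under subsets, separation forces each $G_S$ to have independent columns. It does not depend on $u$, because equality of two spans is a condition on ranks.

The pattern of order one is separated exactly when the columns are nonzero and pairwise nonparallel. In general position, the pattern of order $k$ is separated exactly when $k\le n-1$.

**Example 1.** Let $g(u)=(u_1+u_3,\,u_2+u_3)$ and $J_0=\frac12\|u\|^2$. Without the barrier, the allocator keeps $u_3=u_1+u_2$, so the error $u_1+u_2-u_3$ is invisible. With the barrier it keeps $\sigma(u_3)=\sigma(u_1)+\sigma(u_2)$, where $\sigma(a)=a+\beta b'(a)$. This relation is still additive, but $\sigma$ is unbounded and so cannot be a model error. The closure of $\mathcal M$ contains six edges of the cube, and each actuator moves alone along two of them.

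### 3) Closed Loop

We use the architecture of [1]. Let $\dot x^r=Ax^r+Br$, $e_s=x-\hat x$, and $e_x=\hat x-x^r$. Choose Hurwitz matrices $A_s=A-BK_s$ and $A_r=A-BK_r$. The controller is
$$\begin{aligned}
\dot{\hat x}&=Ax+B\hat\tau-A_se_s,\qquad v=r-K_se_s-K_re_x,\\
(\dot u,\dot\lambda)&=-\mathbb H^{-1}\big(\Gamma\ell+\ell_t+\ell_x(Ax+B\hat\tau)+\ell_{\hat x}\dot{\hat x}+\ell_{\widehat W}\dot{\widehat W}\big),\\
\dot{\widehat W}&=\operatorname{Proj}\big(\widehat W,\ \Gamma_W\phi^\top B^\top(\Gamma_ee_s+\ell_x^\top\ell)\big).
\end{aligned}\tag{3}$$
Subscripts on $\ell$ denote partial derivatives after $v$ has been substituted. The gains $\Gamma,\Gamma_W,\Gamma_e$ are symmetric positive definite, and $\Gamma_eA_s+A_s^\top\Gamma_e\prec0$.

The projection is the usual locally Lipschitz one [13], with $W$ in its inner set. It keeps $\widehat W$ in $\mathcal W$ and satisfies
$$\|\operatorname{Proj}(\widehat W,h)\|\le C\|h\|,\qquad\widetilde W^\top\Gamma_W^{-1}\big(h-\operatorname{Proj}(\widehat W,h)\big)\le0.$$

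**Assumption 3.** The signal $r$ is $C^1$, and $p(t)=(Lx^r(t),r(t))$ is Lipschitz. It stays in a compact set $\mathcal K$ of pairs $(y,v)$ such that $v\in\mathcal A$ for every $\widehat W\in\mathcal W$. There is a nonempty open set $O\subset\mathcal K$ such that $p$ visits each ball in $O$ with bounded gaps between visits.

The set $O$ may be arbitrarily small. If the actuation does not depend on the state, one sinusoid per axis about a feasible command suffices, provided the frequencies are rationally independent.

**Assumption 4.** For every $y$ and every $\widehat W\in\mathcal W$, Assumptions 1 and 2 hold and $G$ separates $\mathcal S$. The entries of $\phi(y,\cdot)$ belong to $\mathcal F(\mathcal S)$. No $\xi\ne0$ satisfies $\phi(y,u)\xi=0$ for all $u\in\mathcal U$ and all $y$ occurring in $O$.

The last condition only excludes parameters that no choice of inputs could identify at those states.

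## V. Theoretical Arguments

Assumptions 1 and 2 are in force through Theorem 2. We first locate the boundary of $\mathcal M$.

**Lemma 1.** *Let $s$ be a covector, and let $T\subset Z(s)$ index a basis of $\operatorname{span}G_{Z(s)}$. For every $a\in[-1,1]^T$, some $u\in\overline{\mathcal M}\cap F_s$ has $u_T=a$.*

*Proof.* By compactness we may take $a\in(-1,1)^T$.

We first construct a continuous $\nu:\mathcal U\to\mathbb R^n$ with $\operatorname{sgn}(G(u)^\top\nu(u))=s$. Given $u^0$, choose $\nu^0$ with this sign vector at $u^0$. The orthogonal projection of $\nu^0$ onto $\ker G_T(u)^\top=\ker G_{Z(s)}(u)^\top$ is continuous in $u$, and it has sign vector $s$ for $u$ near $u^0$. The sign conditions are convex, so a partition of unity joins these local choices.

The derivative $b'$ is an increasing homeomorphism from $(-1,1)$ onto $\mathbb R$. Applying it and its inverse componentwise, define for $R>0$
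$$\begin{aligned}
\lambda_R(u)&=G_T(G_T^\top G_T)^{-1}\big(\nabla_TJ_0(u)+\beta b'(a)\big)+R\,\nu(u),\\
\Psi_R(u)&=(b')^{-1}\Big(\beta^{-1}\big(G(u)^\top\lambda_R(u)-\nabla J_0(u)\big)\Big).
\end{aligned}$$
The continuous map $\Psi_R$ sends $\mathcal U$ into $\mathcal U^\circ\cap\{u_T=a\}$. By Brouwer's theorem it has a fixed point $u^R$. At that point $\nabla J=G^\top\lambda_R$, so $u^R\in\mathcal M$.

For $i\notin Z(s)$, the function $s_iG_i^\top\nu$ has a positive minimum on $\mathcal U$. The terms not multiplied by $R$ are bounded. Hence $u_i^R\to s_i$ as $R\to\infty$, and any limit point of $u^R$ has the required properties. ∎

**Theorem 1.**

*(a) Suppose that $G$ separates $\mathcal S$. If $f\in\mathcal F(\mathcal S)$ vanishes on $\mathcal M$, then $f\equiv0$. If $f$ is also analytic on $\mathcal U^\circ$, it suffices that $f\circ u^*$ vanish on a nonempty open subset of $\mathcal A$.*

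*(b) Suppose that $g$ is affine, $J_0$ is a sum of functions of single inputs, and $G$ does not separate $\mathcal S$. Then some nonzero $f\in\mathcal F(\mathcal S)$, smooth on $\mathcal U$ and analytic on $\mathcal U^\circ$, vanishes on $\mathcal M$.*

*Proof.* (a) Suppose $f\not\equiv0$. Among the covectors $s$ with $f|_{F_s}\not\equiv0$, which include $s=0$, choose one whose zero set $Z$ is minimal. Regard $h=f|_{F_s}$ as a function of $u_Z$. Let $T\subset Z$ be leading for $h$, so that $T\in\mathcal S$ by (F1).

We claim that $\operatorname{span}G_T=\operatorname{span}G_Z$. Suppose not, and work with $G=G(0)$. Choose $\nu'$ with $G_T^\top\nu'=0$ and $G_Z^\top\nu'\ne0$. If $s=\operatorname{sgn}(G^\top\nu)$, then for small $\eta>0$ the covector $s'=\operatorname{sgn}(G^\top(\nu+\eta\nu'))$ satisfies
$$F_{s'}\subset F_s,\qquad T\subset Z(s')\subsetneq Z.$$
By minimality, $f$ vanishes on $F_{s'}$. The coordinates in $T$ are free on that face, so $D_Th$ vanishes there too. By (F2), $D_Th\equiv0$. This contradiction proves the claim.

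Separation now shows that $h$ has only one leading set $T$, and that $T$ indexes a basis of $\operatorname{span}G_Z$. By (F3), $h$ depends only on $u_T$. By Lemma 1, every value of $u_T$ occurs on $\overline{\mathcal M}\cap F_s$, where $f=0$. Thus $h\equiv0$, contrary to the choice of $s$.

The analytic statement follows from the identity theorem for $f\circ u^*$ on the connected set $\mathcal A$.

(b) Take distinct $S,S'\in\mathcal S$ with the same span $E$, labeled so that some $i$ lies in $S\setminus S'$. Let $P_E$ be the orthogonal projector onto $E$. The map $G_S^\top$ is injective on $E$ and zero on $E^\perp$. Hence there is a positive definite quadratic form $q_S$ on $\mathbb R^S$ with
$$q_S(G_S^\top\lambda)=\|P_E\lambda\|^2\quad\text{for all }\lambda.$$
Choose $q_{S'}$ in the same way, with $q_\emptyset=0$. Each $\sigma_j=\partial_jJ$ depends only on $u_j$, so we may set
$$f(u)=e^{-q_S(\sigma_S(u_S))}-e^{-q_{S'}(\sigma_{S'}(u_{S'}))}.$$

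Near $u_j=\pm1$, $|\sigma_j|$ is comparable to $(1-|u_j|)^{-1}$, and the derivatives of $\sigma_j$ grow at most like powers of that quantity. Each exponential therefore extends smoothly by zero to the boundary of its box, and $f\in\mathcal F(\mathcal S)$.

On $\mathcal M$ we have $\sigma=G^\top\lambda$, so $f=0$ there. As $u_i\to1$ with the other inputs fixed in the interior, the first exponential tends to zero and the second is a positive constant. Hence $f\not\equiv0$. ∎

In general position, then, an allocator on $n$ axes reveals all interactions among fewer than $n$ actuators, however many actuators there are. Part (b) shows that order $n$ can fail. The next result bounds how much of an error can remain hidden from the whole manifold.

**Theorem 2.** *Let $G$ be in general position. Let $K^*$ be the least constant such that $\sup_{\mathcal U}|f|\le K^*\sup_{\mathcal M}|f|$ for all $f$ of order at most $n-1$. Then, for every such model and cost and every $\beta>0$,*
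$$\frac1n\binom m{n-1}\le K^*\le2^{n-1}\binom m{n-1}.$$

*Proof.* Put $k=n-1$ and $G=G(0)$. Choose an affine hyperplane $\Lambda\subset\mathbb R^n$ that avoids the origin and meets each line $\ker G_S^\top$ with $|S|=k$. For each such $S$, the map $\nu\mapsto G_S^\top\nu$ is an affine bijection from $\Lambda$ to $\mathbb R^k$.

The nonempty sets $\Omega_s=\{\nu\in\Lambda:\operatorname{sgn}(G^\top\nu)=s\}$ are the cells of a simple hyperplane arrangement, and none contains a line. Their zero sets have at most $k$ elements and thus index independent columns. Lemma 1 with $T=Z(s)$ gives $F_s\subset\overline{\mathcal M}$.

Let $u^{(s)}\in F_s$ be obtained from $u$ by replacing $u_i$ with $s_i$ whenever $s_i\ne0$. We claim that
$$f(u)=\sum_{\Omega_s\text{ bounded}}(-1)^{\dim\Omega_s}f(u^{(s)}).\tag{4}$$
The right side equals $\sum_s\chi(\Omega_s)f(u^{(s)})$. By linearity, it suffices to treat $f=f_S(u_S)$ with $|S|=k$. Group the cells according to $s_S$. In the coordinates $G_S^\top\nu$, the union of a group is a point if $s_S=0$, and an unbounded relatively open orthant otherwise. Its valuation is $1$ in the first case and $0$ in the second. This proves (4).

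To count the terms, fix a generic linear function on $\Lambda$. The closure of each bounded cell has a unique lowest vertex. There are $\binom mk$ vertices, and each is lowest for at most $2^k$ cells. This gives the upper bound.

For the lower bound, note that the projection of $\mathcal M$ onto any $n+1$ coordinates has measure zero. Choose $a\in\mathcal U^\circ$ that shares at most $n$ coordinates with each point of $\mathcal M$.

The same is true of $\overline{\mathcal M}$. Indeed, suppose $n+1$ coordinates of a sequence in $\mathcal M$ converge to those of $a$. General position and $\nabla J=G(u)^\top\lambda$ bound the multipliers. Hence $\nabla J$ is bounded along the sequence, and its limit points lie in $\mathcal M$, which is impossible.

By compactness, there are continuous bumps $0\le\psi_i\le1$ with $\psi_i(a_i)=1$ such that at most $n$ of the values $\psi_i(u_i)$ are nonzero at any $u\in\mathcal M$. The function
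$$f=\sum_{|S|=k}\prod_{i\in S}\psi_i(u_i)$$
equals $\binom mk$ at $a$ and lies between $0$ and $\binom nk=n$ on $\mathcal M$. ∎

We now turn to the closed loop. For a frozen estimate $\omega\in\mathcal W$, put
$$\Phi(t;\omega)=\phi\big(Lx^r(t),u^*(p(t);\omega)\big).$$

**Lemma 2.** *Under Assumptions 3 and 4, there are $\Delta,\alpha>0$ such that, for all $t\ge0$ and $\omega\in\mathcal W$,*
$$\int_t^{t+\Delta}\Phi(t';\omega)^\top\Phi(t';\omega)\,dt'\succeq\alpha I.$$

*Proof.* Fix $\omega$ and a unit vector $\xi$. For some $y$ occurring in $O$, a component of $\phi(y,\cdot)\xi$ is a nonzero analytic member of $\mathcal F(\mathcal S)$. Theorem 1(a) gives a point $(y,v)\in O$ with $\phi(y,u^*(y,v;\omega))\xi\ne0$.

By the implicit function theorem and uniqueness, $u^*$ is jointly continuous. The norm of this vector is therefore bounded below on a ball around $(y,v)$, uniformly for nearby $(\omega,\xi)$. Finitely many such neighborhoods cover the compact set of pairs $(\omega,\xi)$.

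In every window of some fixed length, $p$ visits each of the corresponding balls of half the radius. Since $p$ is Lipschitz, it then stays in the full ball for a time bounded below. ∎

**Theorem 3.** *Let Assumptions 3 and 4 hold, and put $X=(e_s,e_x,\ell,\widetilde W)$. There is $\eta>0$, independent of $\Gamma_W$, with the following property. For each $\Gamma_W\succ0$ there are $C,\mu,\delta^*>0$ such that, if $\delta_{\max}\le\delta^*$, $\widehat W(0)\in\mathcal W$, and*
$$\|e_s\|+\|e_x\|+\|(u,\lambda)-(u^*,\lambda^*)(p;\widehat W)\|+\|\Gamma_W^{-1/2}\widetilde W\|\le\eta\quad\text{at }t=0,$$
*then the solution of (1) and (3) exists for all $t\ge0$, keeps $u\in\mathcal U^\circ$, and satisfies*
$$\|X(t)\|+\|u(t)-u^*(p(t);W)\|\le Ce^{-\mu t}\|X(0)\|+C\delta_{\max}.$$

*Proof.* The error dynamics are
$$\begin{aligned}
\dot e_s&=A_se_s+B(\phi\widetilde W+\delta),\\
\dot\ell&=-\Gamma\ell+\ell_xB(\phi\widetilde W+\delta),\\
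\dot e_x&=A_re_x-B\mathcal L_\lambda.
\end{aligned}$$
Put $Y=(e_s,e_x,\ell)$. We add one term to the Lyapunov function of [1] and set
$$V=\tfrac12\big(e_s^\top\Gamma_ee_s+\|\ell\|^2+e_x^\top Pe_x+\widetilde W^\top\Gamma_W^{-1}\widetilde W\big).$$
Here $P\succ0$ satisfies $PA_r+A_r^\top P\prec0$. It is scaled down so that the cross term $e_x^\top PB\mathcal L_\lambda$ in $\dot V$ is dominated by the negative terms in $e_x$ and $\ell$.

*Step 1: a region of regularity.* Consider the map $(y,v,\widehat W,u,\lambda)\mapsto(y,v,\widehat W,\ell)$. On the compact graph of $(u^*,\lambda^*)$ over $\mathcal K\times\mathcal W$, it is injective and has invertible derivative. It is therefore a diffeomorphism near that graph, with a Lipschitz inverse on a compact neighborhood of $\mathcal K\times\mathcal W\times\{0\}$.

Along a solution, $(y,v)$ is within $C\|Y\|$ of $p(t)$. Hence there is $c>0$, independent of $\Gamma_W$, with the following property. While $V\le2c$, a solution that starts near the graph stays in a compact set on which $u\in\mathcal U^\circ$ and $\mathbb H$ is invertible, and
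$$\|y-Lx^r\|+\|u-u^*(p;\widehat W)\|\le C\|Y\|.\tag{5}$$
Choose $\eta$ so that the solution starts there with $V(0)\le c$.

From now on, constants may depend on $\Gamma_W$. In this region, the projection inequality and Young's inequality give, for some $a>0$,
$$\dot V\le-a\|Y\|^2+C\delta_{\max}^2,\qquad\|\dot{\widehat W}\|\le C\|Y\|.\tag{6}$$

*Step 2: observing the parameter error.* We adapt the classical window argument for persistently excited systems [14]. Suppose $V(t_0)\le c$. For small $\delta^*$, (6) keeps $V<2c$ on $I=[t_0,t_0+3\Delta]$, so the solution exists on $I$. Put
$$\mathcal E=\int_I\|Y\|^2dt,\qquad\xi=\widetilde W(t_0),\qquad\Phi=\Phi(\cdot\,;\widehat W(t_0)).$$
By (6), $\|\widetilde W-\xi\|\le C\mathcal E^{1/2}$ on $I$. Since $\mathcal W$ is bounded, (5) and the equation for $e_s$ give
$$\Phi\xi=B^\top\dot e_s+\varrho,\qquad\|\varrho\|\le C\big(\|Y\|+\mathcal E^{1/2}+\delta_{\max}\big).$$

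Let $\psi\ge0$ be a Lipschitz cutoff that vanishes at the ends of $I$ and equals $1$ on its middle third. Multiply the last identity by $\psi(\Phi\xi)^\top$ and integrate the derivative term by parts. The function $\Phi$ is uniformly bounded and uniformly Lipschitz in time, so Lemma 2 yields
$$\alpha\|\xi\|^2\le\int_I\psi\|\Phi\xi\|^2dt\le C\|\xi\|\big(\mathcal E^{1/2}+\delta_{\max}\big).$$
Thus $\|\widetilde W\|^2\le C(\mathcal E+\delta_{\max}^2)$ on $I$, and $\int_IV\,dt\le C(\mathcal E+\delta_{\max}^2)$.

*Step 3: contraction.* Write $V_+=V(t_0+3\Delta)$. By (6), $V_+$ exceeds the average of $V$ over $I$ by at most $C\delta_{\max}^2$. Also by (6), $a\mathcal E\le V(t_0)-V_++C\delta_{\max}^2$. Combining these with Step 2 gives
$$V_+\le C_1\big(V(t_0)-V_+\big)+C\delta_{\max}^2.$$
Therefore $V_+\le\theta V(t_0)+C\delta_{\max}^2$ with $\theta=C_1/(1+C_1)<1$.

For small $\delta^*$ we again have $V_+\le c$, so the argument can be repeated on successive windows. Together with (6), this proves the bound on $X$. The bound on $u$ follows from (5) and the Lipschitz dependence of $u^*$ on the estimate. ∎

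Theorems 1 and 3 answer Problem 1. When $\delta=0$, the inputs converge to the optimal allocation for the *true* plant. If $\Gamma_W$ is large enough and the other initial errors sum to at most $\eta/2$, every initial estimate in $\mathcal W$ is allowed.

The proof of Lemma 2 uses only finitely many balls. Near a feasible trim condition, these can be visited in turn by small smooth pulses. A periodic perturbation of the trim reference, of arbitrarily small amplitude, therefore also suffices.

Separation cannot be dropped. Take $g$ and $f$ from Theorem 1(b), and let $\tau_0=g$, $\phi=(f,0,\dots,0)^\top$, $W\ne0$, and $\delta=0$. Then $\widehat W\equiv0$ and $Y\equiv0$ solve the closed loop for every feasible reference.

Theorem 2 is uniform in $\beta$ because it uses inputs near saturation. Away from saturation, the excitation weakens with the barrier.

**Proposition 1.** *Let $g=Gu$ have rank $n$, with nonzero, pairwise nonparallel columns. Let $J_0=\frac12u^\top Qu$ with $Q\succ0$ diagonal, and put $u^0(v)=Q^{-1}G^\top(GQ^{-1}G^\top)^{-1}v$. Let $O'$ be a closed ball with $u^0(O')\subset\mathcal U^\circ$. As $\beta\to0$, the matrix $\int_{O'}u^*u^{*\top}dv$ has $n$ eigenvalues of exact order $1$ and $m-n$ of exact order $\beta^2$.*

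*Proof.* By the implicit function theorem, $u^*\to u^0$ uniformly on $O'$. Let the columns of $N$ form a basis of $\ker G$. The linear map $u\mapsto(Gu,N^\top Qu)$ is invertible. By stationarity, it sends $u^*$ to $(v,-\beta N^\top b'(u^*))$. It thus suffices to show that the components of $(v,N^\top b'(u^0(v)))$ are linearly independent functions on $O'$.

A linear relation on $O'$ is an identity of rational functions. The linear forms $u_i^0$ are nonzero and pairwise nonproportional, so the functions $b'(u_i^0)$ have poles on distinct hyperplanes. Their coefficients in the relation must vanish. Since $N$ is injective, the relation is trivial. ∎

It remains to show that the assumptions cover non-affine estimates.

**Proposition 2.** *Let $G_0$ be in general position, let $J_0$ be convex, and fix $\beta>0$. There is $\epsilon>0$ such that Assumptions 1 and 2 hold, with $G$ in general position, whenever $\|G-G_0\|\le\epsilon$ and $\|\nabla^2g\|\le\epsilon$ on $\mathcal U$.*

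*Proof.* General position persists for small $\epsilon$, which gives Assumption 1. For $v\in\mathcal A$, the barrier makes $J$ attain an interior minimum on $g^{-1}(v)$. So $\ell=0$ has a solution.

For $\lambda\ne0$, the vector $G_0^\top\lambda$ has at most $n-1$ zero entries. A nonzero $\xi\in\ker G_0$ has at least $n+1$ nonzero entries. By compactness there is $\gamma>0$ such that, for all small $\epsilon$,
$$\sum_i|G_i(u)^\top\lambda|\,\xi_i^2\ge\gamma\|\lambda\|\|\xi\|^2\quad\text{whenever }\|G_0\xi\|\le\epsilon\|\xi\|.$$
At a solution of $\ell=0$ we have $|G_i^\top\lambda|\le(K+2\beta)/(1-u_i^2)$, where $K$ bounds the partial derivatives of $J_0$. Take $\epsilon<\beta\gamma/(K+2\beta)$. Then every such $\xi\ne0$ satisfies
$$\beta\sum_i\frac{\xi_i^2}{1-u_i^2}>\epsilon\|\lambda\|\|\xi\|^2.\tag{7}$$
Since $b''(a)\ge(1-a^2)^{-1}$, (7) makes $\mathcal L_{uu}$ positive definite on $\ker G(u)$. Hence $\mathbb H$ is invertible.

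Suppose $(u,\lambda)$ and $(u',\lambda')$ are two solutions for the same command, with $\|\lambda'\|\le\|\lambda\|$ and $\xi=u'-u\ne0$. From $g(u')=g(u)$ we get $\|G_0\xi\|\le\epsilon\|\xi\|$. Taylor's theorem bounds both $\|G(u)\xi\|$ and $\|G(u')\xi\|$ by $\epsilon\|\xi\|^2/2$. Hence
$$(\nabla J(u')-\nabla J(u))^\top\xi\le\epsilon\|\lambda\|\|\xi\|^2.$$
On the other hand, $J_0$ is convex and
$$\frac{b'(a')-b'(a)}{a'-a}=\frac1{(1-a)(1-a')}+\frac1{(1+a)(1+a')}\ge\frac1{1-a^2}.$$
So the same inner product is at least the left side of (7), a contradiction. Thus $u=u'$, and full rank gives $\lambda=\lambda'$. ∎

## VI. Quadplane Example

We apply the test analytically to the planar quadplane of [1] in transition. We omit rotor drag and use as inputs the elevator $u_e$ and the normalized front, rear, and pusher thrusts $a_f,a_r,a_p\in[0,1]$. The barrier acts on these variables after rescaling to $[-1,1]$, and the effort is convex.

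At a frozen state, the two body forces and the pitch moment are, up to a constant vector,
$$g=a_fG_f+(1-\kappa a_p)a_rG_r+a_pG_p+u_eG_e,$$
where $\kappa$ measures the interference and
$$G_f=T_v(0,1,l),\quad G_r=T_v(0,1,-l),\quad G_p=T_p(1,0,0),\quad G_e=(\gamma_1,\gamma_2,\gamma_3).$$
The maximal thrusts $T_v,T_p$ and the arm $l$ are positive.

At $\kappa=0$, the four $3\times3$ minors are nonzero multiples of $l$, $\gamma_1$, $\gamma_3-l\gamma_2$, and $\gamma_3+l\gamma_2$. Suppose the estimated elevator produces an axial force, so that $\gamma_1\ne0$, and suppose $\gamma_3\ne\pm l\gamma_2$. Then Proposition 2 applies when the estimated $\kappa$ is small.

Since $n=3$, Theorem 1 covers every pairwise interaction. Any open set of commands reveals an analytic error in the four actuator curves and in all six couplings, including the term $a_pa_r$. By Theorem 2, such an error is at most $24$ times its supremum over $\mathcal M$ in each component.

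In hover, $G_e=0$. The sets $\{e\}$ and $\emptyset$ then have the same span, and the test fails, as it should for an elevator without airflow.

## VII. Conclusion

For analytic, well-posed allocation with box constraints and fixed column dependencies, a logarithmic barrier reveals every model error whose interacting groups span distinct subspaces. The condition is exact for affine estimates with separable costs. On the reduced-order model, it replaces an excitation assumption on the allocated inputs by a condition on the reference, and it yields exponential parameter convergence. The guarantee does not make learning fast: in the linear case with quadratic effort, unsaturated commands excite the redundant directions only at order $\beta^2$.

Open directions include general polytopic constraints, estimates that cross a change in column dependencies, and the closed loop with its fast attitude dynamics.
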